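\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{\textbf{Exact computation of the Tukey depth in $o(n^{p-1})$ time}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{13cm}
\small \textbf{Abstract}.
The Tukey depth of a point with respect to $n$ observations in dimension $p\ge3$ can be computed in $O(n^{p-1}\log n)$ time by combinatorial algorithms, and in $O(n^{p-1})$ time by constructing an arrangement. The second bound is the number of critical directions. We show that it is not optimal. For every fixed $p\ge 3$, we give a deterministic algorithm that computes the exact depth for arbitrary real data in general position in $o(n^{p-1})$ worst-case time. The main step is that the order type of $m$ lines can be determined by an algebraic computation tree of depth $o(m^2)$. The proof uses a compactness argument and gives no explicit rate.
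\vspace{1mm}

{\bf\itshape Key words:} Tukey depth; Exact computation; Line arrangement; Order type; Real RAM
\vspace{1mm}

{\bf Mathematics Subject Classification Codes:} 62H05; 68Q25; 68U05; 52C30
\end{minipage}
\end{center}

\section{Introduction}

A depth function ranks the points of $\R^p$ by how centrally they lie in a data cloud. Given observations $X_1,\dots,X_n$, the depth of \citet{Tuk} assigns to a point $z$ the value
\[
D_n(z)=\min_{u\neq0}\ \frac1n\,\#\{i:\ u^\top X_i\le u^\top z\}.
\]
It is affine invariant, has convex level sets, and is a standard tool of robust multivariate analysis; see \citet{ZS}.

Evaluating $D_n(z)$ exactly is expensive. \citet{RR} gave an $O(n\log n)$ algorithm for $p=2$, and \citet{RS} an $O(n^2\log n)$ algorithm for $p=3$. For general $p$, \citet{Liu} and \citet{DM} obtained $O(n^{p-1}\log n)$ by solving $\binom n{p-2}$ bivariate problems. When $p\ge3$, the logarithm can be removed by constructing or sweeping arrangements \citep{EOS,EG}. Faster methods exist for points of small depth \citep{BCILM}, but to our knowledge $O(n^{p-1})$ is the best published worst-case bound for every $p\ge3$.

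This bound is a natural barrier. The minimum is determined by the \emph{critical directions}, those orthogonal to $p-1$ of the vectors $X_i-z$, and $O(n^{p-1})$ allows only constant time for each. Moreover, optimal linear classification in $\R^{p-1}$ is a Tukey depth problem in $\R^p$. Building on \citet{ES}, \citet{MOP} show that it needs $\Omega(n^{p-1})$ steps if the data are accessed only through sidedness tests. They also exclude $O(n^{p-1-\varepsilon})$ under the affine degeneracy conjecture. For the planar halfplane problem that underlies $p=3$, \citet{Fis} excludes $O(n^{2-\varepsilon})$ under a hypothesis on detecting arithmetic progressions.

In this paper we pass the barrier in every dimension $p\ge3$. We work on the usual real RAM. It performs $+,-,\times,\div$ and comparisons of reals at unit cost, has integer registers of $O(\log n)$ bits, and has no floor function.

\begin{theorem}\label{main}
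For every fixed $p\ge3$ there is a deterministic algorithm that computes $D_n(z)$ exactly in $o(n^{p-1})$ worst-case time, provided that any $p$ of the vectors $X_i-z$ are linearly independent.
\end{theorem}

The general position assumption is also made by \citet{Liu}. Nothing is assumed about the distribution, the precision or the conditioning of the data.

The problem reduces to finding the signs of the determinants of triples of lines in a planar arrangement. We cut the plane into small cells and show that these signs can be \emph{verified} with $o(n^2)$ operations. Where the lines form a few non-crossing families, this follows from a known grouping technique; see \citet{GP}, \citet{BCILOS}, \citet{Chan} and \citet{ABCEIS}. The new part concerns the other cells. Around almost all of them, we show that the arrangement is well conditioned in a suitable affine frame, and that almost every small determinant lies in the ideal generated by still smaller ones. Its sign can then be inferred without evaluating it.

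Several ideas are borrowed. Inferring signs from comparisons among a few evaluated quantities is the method of \citet{KLM} for linear forms. The passage from verification to computation follows \citet{Fre} and \citet{CZ}. That many collinearities make a configuration rigid was shown by \citet{DGOS}, and stationary limits are used to study collinear triples in the recent preprint \emph{Collinear triples, cubic curves, and long lines} (arXiv:2612.21250). We use no result of these last two papers.

Section~\ref{sec:red} reduces the depth to a planar problem and cuts the plane into cells. Sections~\ref{sec:few} and~\ref{sec:many} treat the two kinds of cells. Section~\ref{sec:alg} presents the algorithm and proves Theorem~\ref{main}. Section~\ref{sec:end} discusses what remains open.

\section{Tukey depth and arrangements of lines}\label{sec:red}

Put $\mathbf x_i=X_i-z$, so that we are computing $D_n(0)$, and assume $n>p$.

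An arrangement of $m$ lines $y=a_ix+b_i$ is \emph{simple} if $a_1<\dots<a_m$ and no three lines are concurrent. A \emph{vertex} is the intersection of two lines. For a triple $j$ of lines, $\Delta_j$ is the determinant with rows $(1,a_i,b_i)$, $i\in j$. Its sign, the \emph{sign of the triple}, says on which side of each of the three lines the other two meet. It also gives the order in which any one of them is crossed by the other two. The signs of all triples form the \emph{order type}.

Suppose that one open halfplane of each line is marked. The \emph{weight} of a vertex is the number of marked halfplanes containing it. The following is essentially the case $r=p-3$ of Proposition~1 of \citet{Liu}.

\begin{proposition}\label{reduce}
If the smallest and largest vertex weights of a simple arrangement of at most $n$ lines can be found in time $T(n)$, then $D_n(0)$ can be found in time $O(n^{p-3}(T(n)+n\log n))$.
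\end{proposition}

\begin{proof}
We first check that $nD_n(0)$ is the minimum of $N(u)=\#\{i:u^\top\mathbf x_i<0\}$ over the critical directions. A critical $u$ can be perturbed so that its $p-1$ zero products become positive, so $nD_n(0)\le N(u)$. Conversely, let $v$ attain the depth. Consider the cone of all $u$ with $u^\top\mathbf x_i\ge0$ when $v^\top\mathbf x_i>0$, and $u^\top\mathbf x_i\le0$ otherwise. It is nonzero and pointed. An extreme ray $u$ is critical and has $N(u)\le nD_n(0)$.

Now fix $p-3$ observations and restrict $u$ to their orthogonal complement. The other observations become linear forms on $\R^3$, any three of which are independent. Take one of these forms as the third coordinate. The critical directions with third coordinate zero give a bivariate problem, solved by sorting in $O(n\log n)$ time. On the plane of points $(x,y,1)$, the remaining $m=n-p+2$ forms define lines, no two parallel and no three concurrent. After a shear found in linear time none is vertical, and we sort them by slope. Mark the side on which each form is negative. The remaining critical directions are $\pm(x,y,1)$, where $(x,y)$ is a vertex. If it has weight $w$, the two values of $N$ are $w$ and $m-1-w$.
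\end{proof}

We next localize the planar problem by the hierarchical cuttings of \citet{Chaz}. For a constant $\beta>1$ and any $r\le m$, his algorithm constructs in $O(mr)$ time a sequence of $\lceil\log_\beta r\rceil$ subdivisions of the plane into possibly unbounded triangles. The $i$th has $O(\beta^{2i})$ triangles, the interior of each meets at most $m/\beta^i$ lines, and each triangle is a union of $O(1)$ triangles of the next subdivision.

\begin{proposition}\label{cut}
There is a constant $s_0$ such that the following holds for $s_0\le s\le m$. Given a simple arrangement, we can compute in $O(m^2(\log s)/s)$ time a set of $O(m^2/s^2)$ closed triangles, called cells, which have disjoint interiors, cover all vertices, and are each met by at most $s$ lines. For each cell we also obtain these lines, the order of their crossings with its boundary, and the number of marked halfplanes containing the cell.

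Call a triple \emph{inner} if its three vertices lie in the interior of one cell. The outcomes of the comparisons made determine the vertices in each cell and the signs of all triples that are not inner.
\end{proposition}

\begin{proof}
Take $r=2m/s$. Clip the last subdivision to a box containing all vertices and triangulate the pieces. Such a box is found in linear time, since the leftmost and rightmost vertices come from lines with consecutive slopes. As the arrangement is simple, only $O(1)$ lines touch a triangle without meeting its interior. Going down the hierarchy and testing each listed line against the corners of the children gives the lists and counts in $O(mr)$ time. Sorting along the sides takes $O(s\log s)$ time per cell.

For a cell $\tau$ and a line $\ell$ meeting it, the outcomes determine the position of both endpoints of $\ell\cap\tau$ relative to every other line. Hence they determine the vertices in $\tau$. Let $\{\ell_1,\ell_2,\ell_3\}$ be a triple that is not inner, with $P=\ell_1\cap\ell_2\in\tau$. If $P$ is on the boundary of $\tau$, it is an endpoint of $\ell_1\cap\tau$ or $\ell_2\cap\tau$. Otherwise $\ell_3$ avoids the relative interior of one of these two segments. In both cases the side of $\ell_3$ containing $P$ is determined.
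\end{proof}

Note that two lines belong together to at most $s$ inner triples.

\section{Certificates for cells with few directions}\label{sec:few}

A \emph{certificate} is a straight-line program with operations $+,-,\times$, whose inputs are the coefficients of the lines and the constant $1$, together with prescribed signs ($+$, $0$ or $-$) for some of its values. Its \emph{length} is the number of operations and sign conditions. It \emph{certifies} a set of triples of an arrangement $L$ if $L$ satisfies the sign conditions, and every simple arrangement satisfying them gives these triples the same signs as $L$.

Certificates can be concatenated. Division can be simulated at constant-factor cost by carrying numerators and denominators. In particular, a run of the algorithm of Proposition~\ref{cut} is a certificate of length $O(m^2(\log s)/s)$ for all triples that are not inner. For now we ask only that short certificates exist, not how to find them.

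The next lemma is the familiar device of locating a vector in a simplicial cone; compare \citet{Mei}.

\begin{lemma}\label{cone}
Let $v_1,\dots,v_k\in\R^d$ include the standard basis, and let $w\in\R^d$. Once the signs of all $d\times d$ minors of $(v_1,\dots,v_k)$ are certified, the signs of all $w^\top v_i$ follow from $O_d(1)$ further operations and sign conditions.
\end{lemma}

\begin{proof}
Consider the cone of all $w'$ such that each $w'^\top v_i$ is zero or has the sign of $w^\top v_i$. It is pointed, so $w$ is a positive combination of at most $d$ linearly independent extreme rays. Each ray is spanned by plus or minus the cofactor vector of $d-1$ of the $v_i$. The certificate computes these vectors and the coefficients, and checks the identity and the positivity of the coefficients. This writes each $w^\top v_i$ as a positive combination of signed minors, no two of which have opposite signs.
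\end{proof}

\begin{proposition}\label{few}
Suppose that no six lines cross pairwise in the interior of a cell $\tau$. Once the triples that are not inner are certified, the inner triples of $\tau$ can be certified with additional length $o(s^2)$, uniformly as $s\to\infty$.
\end{proposition}

\begin{proof}
Classify the lines meeting the interior of $\tau$ by two sides that they join. Within one of the three types, the relation of being at least as close to the common corner on both sides is a partial order, and two lines are incomparable exactly when they cross in the interior. By Dilworth's theorem, the lines split into at most $15$ chains. The lines of an inner triple belong to three different chains.

Fix two chains $A,B$ and an integer $g$. Cut each chain into blocks of $g$ consecutive lines, filling the last block by repetition. For each other line $\ell$, we certify the order of its crossings with $A\cup B$ in the interior of $\tau$. It suffices to certify the order of consecutive crossings. Two crossings from one chain give a triple that is not inner. Since $\ell$ crosses each chain monotonically, the other consecutive pairs involve only $O(1+s/g)$ pairs of blocks $(G,H)$. For each such pair, apply Lemma~\ref{cone} with $d=3$ to $\ell$ and the $g^2$ vertices of $G\times H$, in homogeneous coordinates. Over all $\ell$ this costs $O(s+s^2/g)$.

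It remains to certify the $O(g^6)$ minors for every pair $(G,H)$. Each is a fixed polynomial in the coefficients of $G$ and $H$. It therefore has the form $w(G)^\top v(H)$ with polynomial maps $w,v$ into $\R^d$, where $d=d(g)$. Split the blocks $H$ into batches of size $k=\lceil s^{1/d}\rceil$. For each batch, evaluate all minors of its vectors $v(H)$ together with the standard basis, and apply Lemma~\ref{cone} to every $w(G)$. This costs $O_g((s/k)(k^d+s))=O_g(s^{2-1/d})$.

The total is $O(s^2/g)+O_g(s^{2-1/d})$, and $g$ is arbitrary.
\end{proof}

\section{Certificates for cells with many directions}\label{sec:many}

In this section $s$ and $q$ are fixed. Split the lines into $q$ \emph{classes} of $\lfloor m/q\rfloor$ or $\lceil m/q\rceil$ consecutive slopes. Fix six classes $E_1,\dots,E_6$, in order of increasing slope. A cell is \emph{rich} if six lines, one from each $E_i$, cross pairwise in its interior. Let $U$ be the set of inner triples of rich cells.

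\begin{proposition}\label{many}
The set $U$ has a certificate of length $o(m^2)$, uniformly as $m\to\infty$.
\end{proposition}

Suppose not. Then there are $\eta>0$ and arrangements with $m\to\infty$ in which every certificate for $U$ is longer than $\eta m^2$. We pass to their ultraproduct along a free ultrafilter and derive a contradiction.

\subsection{The limiting arrangement}

Now $m$ is an infinite integer and the lines have hyperreal coefficients. A hyperreal is \emph{finite} if it is bounded by an ordinary integer. It is then infinitely close to a real number, its \emph{standard part}. The letters $r,\rho,k,l,M,R$ denote ordinary numbers.

An \emph{incidence} is a line together with a vertex on it. We equip the sets of vertices, of incidences and of triples of $U$ with the measure $\mu$ of \citet{Loeb} obtained from counting measure divided by $m^2$. These measures are finite and countably additive. All sets below are defined by Borel conditions on countably many internal functions and their standard parts, and so are measurable.

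Let $h_i(P)$ be the number of lines of $E_i$ strictly below the point $P$. The graph of the $k$th lowest line of $E_i$ is a continuous curve with slopes in the range of $E_i$. For $i\ne i'$, each such curve of $E_i$ crosses each such curve of $E_{i'}$ exactly once. Thus $(h_i,h_{i'})$ maps the vertices between $E_i$ and $E_{i'}$ bijectively onto an integer box.

Put $\Phi=(h_1,h_6)$, and call the vertices between $E_1$ and $E_6$ \emph{grid points}. Discard the null set of grid points at finite distance from the border of the box. Then $\Z^2$ acts on the grid points by translation and preserves $\mu$. For a grid point $\omega$, define the \emph{window}
\[
W_r=\{P:\ |\Phi(P)-\Phi(\omega)|_\infty\le r\}.
\]
The union of these windows is the \emph{region} of $\omega$. ``Almost every region'' means the region of almost every grid point. A null set of vertices, incidences or triples misses almost every region.

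The pointwise ergodic theorem \citep{Wie} says that, for a measure-preserving action of $\Z$ or $\Z^2$, the averages of an integrable function over growing intervals or centred squares converge almost everywhere to its conditional expectation on the invariant sets. Applied to the number of elements with a given value of $\Phi$, it yields:
\begin{itemize}
\item[(E)] Let $Y$ be a measurable set of vertices or incidences. For almost every $\omega$, the window $W_r$ contains $(\delta_Y+o(1))(2r)^2$ elements of $Y$. The density $\delta_Y$ is constant on regions, has integral at most $\mu(Y)$, and is positive on almost every region that meets $Y$.
\end{itemize}

Choose a grid point in the interior of each rich cell, and call it the \emph{root} of the inner triples of that cell. A root serves at most $s^3$ triples, and $\Phi$ varies by at most $s$ on a cell. From now on we consider only regions containing a root. Constants in statements about a region may depend on the region.

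For $R\ge s$, partition the grid into \emph{tiles} of size $R\times R$. For a tile $K$, let $U_K$ be the set of triples rooted in $K$, and $V_K$ the set of their lines. Along any line, $\Phi$ makes at most $m$ unit steps, so it comes within distance $s$ of $O(m/R)$ tiles. Hence
\begin{equation}\label{tiles}
\sum_K|V_K|=O(m^2/R).
\end{equation}

\begin{lemma}\label{linear}
For almost every region and every grid point $\omega$ in it, there are pairwise linearly independent linear forms $\lambda_1,\dots,\lambda_6$ on $\R^2$ such that, uniformly for $P\in W_r$,
\[
h_i(P)-h_i(\omega)=\lambda_i\big(\Phi(P)-\Phi(\omega)\big)+o(r).
\]
\end{lemma}

\begin{proof}
For $i=1,6$ the estimate is trivial. Let $h=h_i$ with $1<i<6$. If $h_1$ and $h_6$ both increase strictly from $P$ to $Q=P+(\xi,\zeta)$, then $\zeta>a\xi$ for a slope $a$ of $E_1$ and a slope $a$ of $E_6$. The same holds for all slopes between them, so
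\begin{equation}\label{mono}
h_1(P)<h_1(Q),\quad h_6(P)<h_6(Q)\quad\Longrightarrow\quad h(P)\le h(Q).
\end{equation}
For $v\in\Z^2$ put $f_v(\omega)=h(\omega+v)-h(\omega)$. If $k>|v|_\infty$, then \eqref{mono} gives $|f_v(\omega)|\le h(\omega+(k,k))-h(\omega-(k,k))$. The right side telescopes along diagonals, so $f_v$ is integrable.

By the ergodic theorem for the translation $v$, almost everywhere
\[
h(\omega+kv)-h(\omega)=k\lambda(v)+o(k).
\]
The limit $\lambda(v)$ is invariant under every translation $w$, because $f_w(\omega+kv)=o(k)$ almost everywhere. It is therefore the conditional expectation of $f_v$ on the $\Z^2$-invariant sets. Since $f_{v+w}(\omega)=f_v(\omega)+f_w(\omega+v)$, it is additive in $v$.

Fix $M$ and let $k=\lceil r/M\rceil$. For $P\in W_r$, the vector $\Phi(P)-\Phi(\omega)$ lies strictly between $kv$ and $k(v+(2,2))$ in both coordinates, for some $v$ in a finite set depending only on $M$. By \eqref{mono}, the estimate holds with error $O(r/M)+o(r)$. Let $M\to\infty$.

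Finally let $i\ne i'$. The region contains a rich cell, so by (E) the window $W_r$ contains at least $cr^2$ vertices between $E_i$ and $E_{i'}$, for some $c>0$ and all large $r$. They have distinct values of $(h_i,h_{i'})$. If $\lambda_i$ and $\lambda_{i'}$ were dependent, only $o(r^2)$ values would be available.
\end{proof}

\subsection{A Euclidean frame for each region}

Neighbouring gaps in an arrangement can have infinitely different sizes, as happens along a fast geometric progression. We show that six classes force a common scale on the whole region.

Let $\nu_1,\nu_2,\nu_3$ be the midpoints of the slope gaps between $E_1$ and $E_2$, between $E_3$ and $E_4$, and between $E_5$ and $E_6$. Put
\[
e=(\nu_3-\nu_2)(1,\nu_1),\qquad e'=(\nu_2-\nu_1)(1,\nu_3),\qquad\text{so that}\quad e+e'=(\nu_3-\nu_1)(1,\nu_2).
\]
Each $h_i$ is weakly monotone in these three directions:
\begin{equation}\label{table}
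\begin{array}{c|cccc}
 &h_1&h_2,h_3&h_4,h_5&h_6\\ \hline
e&\uparrow&\downarrow&\downarrow&\downarrow\\
e+e'&\uparrow&\uparrow&\downarrow&\downarrow\\
e'&\uparrow&\uparrow&\uparrow&\downarrow
\end{array}
\end{equation}

\begin{lemma}\label{frame}
Let $\omega$ be as in Lemma~\ref{linear}. There are a hyperreal $t_0>0$ and a finite nondecreasing function $r(\rho)\to\infty$ with the following properties. Take $\omega$ as the origin and $t_0e,t_0e'$ as an orthonormal basis, and let $B_\rho$ be the disc of radius $\rho$.
\begin{itemize}
\item[(a)] $B_{2\rho}\subset W_{Cr(\rho)}$ for a constant $C$ and all large $\rho$.
\item[(b)] For every $\kappa\in(0,1]$ there is $c>0$ such that, for large $\rho$, any $P\in B_{2\rho}$ and any $P'$ at distance at least $\kappa\rho$ from $P$ satisfy $|h_i(P')-h_i(P)|\ge c\,r(\rho)$ for some $i$.
\end{itemize}
In particular, the region is exactly the set of points with finite coordinates. The frame is computable from the lines with an absolutely bounded number of operations.
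\end{lemma}

\begin{proof}
Write $\|PQ\|=|\Phi(Q)-\Phi(P)|_1$. By Lemma~\ref{linear}, for $P,Q\in W_r$ and $i\ne i'$, the quantities
\begin{equation}\label{compare}
\|PQ\|\qquad\text{and}\qquad|h_i(Q)-h_i(P)|+|h_{i'}(Q)-h_{i'}(P)|
\end{equation}
bound each other up to a constant factor and an error $o(r)$.

Consider a triangle with side vectors $te$, $te'$ and $t(e+e')$. The change of $h_i$ along the third side is the sum of its changes along the first two. By \eqref{table}, the absolute changes of $h_4,h_5$ are largest on the side $te$, those of $h_2,h_3$ on the side $te'$, and those of $h_1,h_6$ on the third side.

Suppose that one side $PQ$ lies in $W_r$. The two functions belonging to that side then vary by $O(\|PQ\|)+o(r)$ along every side. Since $\Phi$ has bounded jumps along a segment, Lemma~\ref{linear} prevents the other sides from leaving $W_{O(r)}$. By \eqref{compare}, they too have size $O(\|PQ\|)+o(r)$.

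We iterate this through the triangular lattice spanned by $te$ and $te'$. Inside a lattice square, $h_1$ and $h_6$ lie between their values at the corners. So for each fixed $M$ we obtain:
\begin{itemize}
\item[($*$)] If $P$ and $Q=P+t(e+e')$ lie in $W_r$, then every point $P'=P+\xi te+\zeta te'$ with $|\xi|,|\zeta|\le M$ satisfies $\|PP'\|\le C_M\|PQ\|+o(r)$.
\end{itemize}

Let $F(t)=\|\omega Q_t\|$, where $Q_t=\omega+t(e+e')$ and $t\ge0$. Along this ray $\|\cdot\|$ is additive, and $F$ is a nondecreasing step function with bounded jumps that reaches infinite values. Suppose that $F(t)$ is finite and large. Then ($*$) gives $F(2t)\le CF(t)$. Applied to $Q_t$ and $Q_{2t}$, it gives $F(t)\le C(F(2t)-F(t))+o(F(t))$. Thus, for some $c>0$,
\[
(1+c)F(t)\le F(2t)\le CF(t).
\]
Choose $t_0$ so that $F(t_0)$ is finite and large enough for this, and $Q_{t_0}$ lies on a line of $E_1\cup E_6$. The frame is then a fixed rational function of boundedly many coefficients. The function $r(\rho)=F(\rho t_0)$ is finite and tends to infinity, and (a) follows from ($*$).

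For (b), let $P'-P$ have coordinates $(\xi,\zeta)$. Suppose first that $\xi\ge|\zeta|$, so that $\xi\ge\kappa\rho/2$. Put $Q=P+(\kappa\rho/2)t_0(e+e')$. Then $P'-Q$ is a nonnegative combination of $e+e'$ and $-e'$. By \eqref{table}, $h_4$ and $h_5$ decrease at least as much from $P$ to $P'$ as from $P$ to $Q$. Both $P$ and $Q$ lie in $W_{O(r(\rho))}$, and the square in ($*$) with $M=\lceil6/\kappa\rceil$ contains $\omega$ and $Q_{\rho t_0}$. Hence $r(\rho)\le2C_M\|PQ\|+o(r(\rho))$, and \eqref{compare} gives (b). If $\zeta\ge|\xi|$, use $h_2,h_3$ and the direction $-e$. The other two cases follow by reversing the signs.

By (a), every finite point is in the region. By (b) and Lemma~\ref{linear}, no other point is.
\end{proof}

The frames at two grid points of a region have the same finite points. They therefore differ by a finite translation and a scaling that is neither infinite nor infinitesimal.

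Every line meeting the region has as its standard part a real line, its \emph{shadow}. A disc contains finitely many vertices, by (a) and (E). By (b), every line meeting a given disc has a vertex in a fixed larger disc. So only finitely many lines meet each disc.

For almost every triple of $U$, the three shadows are distinct. Indeed, consider the triples in which two lines share a shadow belonging to at most $k$ lines. A tile $K$ has at most $ks|V_K|$ such triples. By \eqref{tiles} their measure is $O(ks/R)$ for every $R$, hence zero. The three lines cross at finite points, so distinct shadows have distinct directions.

\subsection{Almost all small determinants are redundant}

Order $U$ by the area of the triangle formed by the three lines, smallest first, with ties broken by a fixed internal rule. In a region, rotate the frame so that none of the countably many shadows is vertical. Each line $\ell$ then has finite coefficients $a_\ell,b_\ell$, and we let $\Delta_j$ refer to these coefficients. The area of a triple $j$ equals $\Delta_j^2$ divided by twice the absolute product of its three slope differences. Affine maps preserve ratios of areas. Hence, in almost every region,
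\begin{equation}\label{order}
\Delta_i/\Delta_j\ \text{ is finite whenever $i$ precedes $j$.}
\end{equation}

A triple is \emph{flat} if $\Delta_j$ is infinitesimal, that is, if its shadows have a \emph{common point}. Let $\mathcal O$ be the ring of real rational functions, in variables representing the coefficients of the lines of the region, that are defined at the coefficients of the shadows. A flat triple $j$ is \emph{essential} if the polynomial $\Delta_j$ is not in the ideal of $\mathcal O$ generated by the determinants of the earlier triples of $U$ in its region.

A real affine change of frame gives an isomorphism of these rings and multiplies the determinants by units, so the definition does not depend on the frame. Ideal membership is a countable union of semialgebraic conditions on the shadows, so it is measurable.

We will show that essential triples are negligible. The first step is that flat triples of positive measure allow their lines to be constructed with a ruler from finitely many of them.

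\begin{lemma}\label{ruler}
Every set $T$ of flat triples with $\mu(T)>0$ has a subset $T'$ with $\mu(T')>0$ and the following property. In almost every region, the lines of the triples of $T'$ form a union of finite sets $V_0\subset V_1\subset\cdots$. Each line of $V_{k+1}\setminus V_k$ belongs to three triples of $T'$ in the region that have distinct common points and whose other lines are in $V_k$.
\end{lemma}

\begin{proof}
Passing to a subset of positive measure, we may assume that there are constants $\theta>0$ and $M$ such that the shadows in a triple of $T$ make angles at least $\theta$, and at most $M$ triples of $T$ have the same common point.

\emph{Choice of $T'$.} Moving to the next vertex to the right on the same line, cyclically, preserves the measure on incidences. Let each triple put a \emph{token} on each of its lines, at the left one of its two vertices there. An incidence carries at most $s$ tokens. For $S\subset T$, let $\varphi_S$ be the limiting average number of tokens of $S$ under this shift.

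Start with $S_0=T$, and fix $0<\gamma<\mu(T)$. Obtain $S_{i+1}$ from $S_i$ by deleting the triples with a token in the invariant set $Y_i=\{0<\varphi_{S_i}<\gamma\}$. This deletes measure at most $\gamma\mu(Y_i)$. The $Y_i$ are disjoint and the incidences have total measure $1$. So $T'=\bigcap S_i$ has positive measure. Almost everywhere, $\varphi_{T'}=\lim\varphi_{S_i}$ is zero or at least $\gamma$, and it is positive at almost every token of $T'$.

Call a line \emph{active} in a region if it belongs to a triple of $T'$ there. Its incidences in the region form one orbit of the shift. Thus, in almost every region, tokens of $T'$ have frequency at least $\gamma$ along every active line. From now on only these tokens are counted.

Call an incidence with $\varphi_{T'}\ge\gamma$ \emph{$k$-bad} if, for some $l\ge k$, the $l$ consecutive incidences starting there carry fewer than $\gamma l/2$ tokens. These sets decrease to a null set as $k\to\infty$. Their densities in (E) therefore tend to zero in almost every region. Fix such a region.

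\emph{Few active lines lack tokens.} Choose $0<\kappa\le1/2$ with $(1+\kappa)\cos\theta+\kappa<1$. Let $\ell$ be an active line at distance at most $(1+\kappa)\rho$ from the origin. Let $I_\ell$ be the segment of $\ell$ of length $\kappa\rho$ that starts at the point nearest the origin and runs in the direction of the shift. It lies in $B_{2\rho}$. By Lemma~\ref{frame}(b), it contains at least $2l$ vertices, where $l=l(\rho)=\lfloor c\,r(\rho)/2\rfloor$.

Call $\ell$ \emph{deficient at $\rho$} if $I_\ell$ carries fewer than $\gamma l/2$ tokens. In that case its first $l$ incidences are $k$-bad for every $k\le l$, and they lie in $W_{Cr(\rho)}$. So the number of lines deficient at $\rho$ is $o(r(\rho)^2)/l=o(r(\rho))$.

\emph{Growth.} Suppose that a triple has a token on $I_\ell$. Its other two lines pass infinitely close to that token, and their shadows make angles at least $\theta$ with that of $\ell$. Up to an infinitesimal, their distances from the origin are at most
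\[
(1+\kappa)\rho\cos\theta+\kappa\rho<\rho.
\]
Put $\rho_i=(1+\kappa)^i$. Let $L_i$ be the finite set of active lines at distance at most $\rho_{i+1}$ that are not deficient at $\rho_i$. A line of $L_i$ belongs to at least $\gamma l(\rho_i)/2$ triples whose other lines are at distance less than $\rho_i$. These other lines are in $L_{i-1}$ unless they are deficient at $\rho_{i-1}$. There are $o(r(\rho_i))$ such deficient lines, and each spoils at most $s$ of the triples.

Hence, for all $i$ beyond some $i_0$, more than $2M$ triples remain, and three of them have distinct common points. A fixed active line has token frequency at least $\gamma$, so it belongs to $L_i$ for all large $i$. Take $V_k=L_{i_0}\cup\dots\cup L_{i_0+k}$.
\end{proof}

\begin{lemma}\label{null}
The essential triples form a null set.
\end{lemma}

\begin{proof}
Otherwise apply Lemma~\ref{ruler} to them. A tile contains at most one triple that is the last element of $T'$ in its region. Such triples have measure $O(R^{-2})$ for every $R$, hence zero. We can therefore fix a region as in Lemma~\ref{ruler} in which $T'$ is nonempty and has no last element.

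Let $T_k$ be the finite set of triples of $T'$ in this region with all lines in $V_k$. Let $A_k$ be the ring of real formal power series in the deviations of the coefficients of these lines from those of their shadows. We claim that, if $S\subset T_k$ omits at most one triple, then the map
\begin{equation}\label{onto}
A_0\longrightarrow A_k/(\Delta_j:\ j\in S)
\end{equation}
is onto.

Let $j=\{\ell,\ell_1,\ell_2\}$ have a common point with abscissa $\xi$. At the shadows, $d\Delta_j$ is a nonzero multiple of $\xi\,da_\ell+db_\ell$, plus terms involving only $\ell_1$ and $\ell_2$. The multiplier is, up to sign, the difference of the slopes of their shadows. Each line of $V_k\setminus V_0$ retains in $S$ two of its three triples from Lemma~\ref{ruler}, with different values of $\xi$. By induction, all differentials are spanned by those of $V_0$ and the $d\Delta_j$, $j\in S$. So the variables of $A_0$ generate the maximal ideal of the target modulo its square. Both rings are complete, and the claim follows.

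Let $J_k$ be the kernel of \eqref{onto} for $S=T_k$. These ideals increase and $A_0$ is Noetherian, so they are constant from some $k_0$ on. Since there is no last triple, we can choose $k>k_0$ such that the last element $j$ of $T_k$ is not in $T_{k_0}$. The kernel for $S=T_k\setminus\{j\}$ lies between $J_{k_0}$ and $J_k$, so it equals $J_k$. Both maps are onto, and hence $\Delta_j$ belongs to the ideal of $A_k$ generated by the other triples of $T_k$.

An ideal of a Noetherian local ring is the contraction of its extension to the completion. So the same membership holds in $\mathcal O$. All the other triples precede $j$, which contradicts that $j$ is essential.
\end{proof}

\subsection{Construction of the certificate}

\begin{proof}[Proof of Proposition~\ref{many}]
Fix $R$. For a tile $K$, let $S_K$ be the set of flat triples of $U_K$ whose determinant is not in the ideal of $\mathcal O$ generated by the earlier triples of $U_K$. By Lemma~\ref{null}, the determinant of almost every flat triple $j$ is generated by earlier triples rooted within some finite grid distance $d(j)$ of its root. Then $j\in S_K$ only if its root is within $d(j)$ of the border of $K$. For fixed $d$, the triples rooted within $d$ of a tile border have measure $O(s^3d/R)$. Therefore
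\begin{equation}\label{sigma}
\sigma_R:=\mu\Big(\bigcup_KS_K\Big)\longrightarrow0\qquad(R\to\infty).
\end{equation}

We claim that for almost every tile, $U_K$ has a certificate of length $O(1+|V_K|+|S_K|)$ if rational constants are free. The implied constant is absolute.

Compute the frame of Lemma~\ref{frame} at a grid point of $K$, followed by a rational rotation that makes no shadow of $V_K$ vertical. Compute the vector $\mathbf a$ of the new coefficients of the lines of $V_K$. The old and new determinants differ by the determinant of the coordinate change and by one normalizing factor for each line. We record the signs of these numbers, and it remains to certify the new determinants.

List $S_K$ in order as $i_1,\dots,i_k$. Compute the $\Delta_{i_l}$ and record their signs. Compute also the ratios $\chi_l=\Delta_{i_l}/\Delta_{i_{l+1}}$, which are finite by \eqref{order}. Let $\pi$ be the standard part of the vector $(\mathbf a,\chi)$.

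Let $j\in U_K$ be flat, and let $i_l$ be the last element of $S_K$ not after $j$. By \eqref{order}, all triples before $j$ are flat. Induction along the order gives an identity $\Delta_j=\sum_{l'\le l}G_{l'}\Delta_{i_{l'}}$ with $G_{l'}\in\mathcal O$. Variables of lines outside $V_K$ can be replaced by the values of their shadows. Consequently
\[
\frac{\Delta_j}{\Delta_{i_l}}=H_j(\mathbf a,\chi):=\sum_{l'\le l}G_{l'}(\mathbf a)\,\chi_{l'}\cdots\chi_{l-1},
\]
where $H_j$ is a real rational function defined at $\pi$. By \eqref{order} the left side is not infinitesimal, so $H_j(\pi)\ne0$. If $j$ is not flat, then $\Delta_j$ itself is nonzero at $\pi$.

There is thus an open box with rational corners around $\pi$ on which all these finitely many functions are defined and have constant sign. The certificate checks that $(\mathbf a,\chi)$ lies in the box. For any real input, this check and the recorded signs force the sign of every triple of $U_K$. The claim follows.

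For an ordinary integer $M$, let $c_M(K)$ be the least length of a certificate for $U_K$ when rationals of height at most $M$ are free. This is an internal function of $K$. It is nonincreasing in $M$, and direct evaluation bounds it by $O(s^3R^2)$. By the claim, \eqref{tiles} and bounded convergence,
\[
\lim_{M\to\infty}\ \operatorname{st}\Big(m^{-2}\sum_Kc_M(K)\Big)=O(R^{-1}+\sigma_R),
\]
where st is the standard part. By \eqref{sigma}, we can choose $R$ and then $M$ so that $\sum_Kc_M(K)<\eta m^2/2$. Compute the rationals of height at most $M$ once, at finite cost, and concatenate the certificates of all tiles. This is an internal certificate for $U$ of length less than $\eta m^2$, contrary to the choice of the arrangements.
\end{proof}

\section{A faster combinatorial algorithm}\label{sec:alg}

Let $c(m)$ be the least number such that every simple arrangement of at most $m$ lines has a certificate of length at most $c(m)$ for its whole order type.

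\begin{proposition}\label{cert}
$c(m)=o(m^2)$.
\end{proposition}

\begin{proof}
Let $\varepsilon>0$. By Propositions~\ref{cut} and~\ref{few}, we can fix $s$ so that length $\varepsilon m^2$ suffices for all triples except the inner triples of cells with six pairwise crossing lines. Now use $q$ slope classes. Only $O(m^2/q)$ vertices are formed by two lines of one class. The cells with such a vertex in their interior are handled by direct evaluation, at total cost $O(s^3m^2/q)$. This is at most $\varepsilon m^2$ for large fixed $q$. Every remaining cell is rich for one of the $\binom q6$ choices of classes, and Proposition~\ref{many} handles these at cost $o(m^2)$.
\end{proof}

We must still find the right certificates. An \emph{algebraic computation tree} performs arithmetic operations and branches on signs, and its depth counts both. We use the majority argument of \citet{Fre} and \citet{CZ}. It rests on the fact that $N\ge v$ polynomials of degree at most $d$ in $v$ real variables have at most $(O(dN/v))^v$ sign vectors \citep{PR}.

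\begin{proposition}\label{tree}
The order type of a simple arrangement of $m$ lines can be determined by an algebraic computation tree of depth $o(m^2)$.
\end{proposition}

\begin{proof}
Fix $s$ and apply Proposition~\ref{cut}. It remains to find the order type of the lines of each cell. Let $\mathcal P$ consist of the determinants $\Delta_j$ and all polynomials computed by programs of length at most $c(s)$ from at most $s$ lines. These are $O_s(m^s)$ polynomials of degree $O_s(1)$ in $2m$ variables. So the set $\mathcal S$ of their sign vectors on simple arrangements has size $2^{O_s(m\log m)}$.

The \emph{pattern} of a cell is the restriction of the sign vector to the polynomials involving only its lines. It determines their order type and can be evaluated in $O_s(1)$ operations. We process the cells in turn, keeping in $\mathcal S$ only the vectors that agree with all patterns evaluated so far.

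If more than half of $\mathcal S$ gives the current cell the same pattern, take an arrangement with that pattern and a certificate of length at most $c(s)$ for the order type of these lines in it. Every input with the same pattern satisfies this certificate. Test it on the actual input. If the test succeeds, the order type of the cell is known.

If the test fails, or if there is no majority, evaluate the pattern in full. The true pattern is then shared by at most half of $\mathcal S$. The true sign vector is never removed, so this happens $O_s(m\log m)$ times. Maintaining $\mathcal S$ and choosing certificates belong to the construction of the tree and add nothing to its depth. The depth is therefore
\[
O\Big(m^2\Big(\frac{\log s}s+\frac{c(s)}{s^2}\Big)\Big)+O_s(m\log m).
\]
Since $s$ is arbitrary, Proposition~\ref{cert} completes the proof.
\end{proof}

The trees are expensive to construct, so we use them only for very small arrangements. Whether a given tree, with order types at its leaves, is correct on all simple arrangements is a first-order sentence about the reals. It is therefore decidable \citep{Tar}. This leads to the following procedure.

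\begin{algorithm}\label{alg} (for $p$-dimensional data with $p\ge3$)
\begin{enumerate}
\item[] \textbf{Input:} $\mathbf x_1,\dots,\mathbf x_n\in\R^p$, any $p$ of them linearly independent.

\item[] \textbf{Step 1.} Run the following computation, which does not read the data, for $\lfloor\sqrt n\rfloor$ Turing machine steps. For $k=1,2,\dots$, do:
\begin{enumerate}
\item by exhaustive search, find an integer $B\ge\max\{k,s_0\}$ and correct order type trees of depth at most $B^2/k$ for all numbers of lines up to $B$,
\item for every leaf, every marking of the halfplanes and every way the lines can meet the boundary of a cell, tabulate the smallest and largest weights, counted among these lines, of the vertices in the cell.
\end{enumerate}
Keep the results for the last completed $k$. If there is none, use the algorithm of \citet{Liu} instead.

\item[] \textbf{Step 2.} Set $N_{\min}=n$. For each set of $p-3$ observations, do:
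\begin{enumerate}
\item as in Proposition~\ref{reduce}, solve the bivariate problem, update $N_{\min}$, and form the marked arrangement of $m=n-p+2$ lines,
\item apply Proposition~\ref{cut} with $s=B$,
\item for each cell, run the tree on its lines and, if it contains a vertex, look up the two extreme weights and add the number of marked halfplanes containing the cell,
\item with $w_{\min}$ and $w_{\max}$ the extremes over all cells, replace $N_{\min}$ by $\min\{N_{\min},\,w_{\min},\,m-1-w_{\max}\}$.
\end{enumerate}

\item[] \textbf{Output:} $D_n(0)=N_{\min}/n$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{main}]
The boundary data determine the vertices in a cell, and the order type and marking determine their weights among the lines of the cell. So the table is well defined and computable. Correctness follows from Propositions~\ref{reduce} and~\ref{cut}.

By Proposition~\ref{tree}, the search in Step~1 terminates for every $k$. Hence the value $k=k(n)$ that is kept tends to infinity, and so does $B$. The time limit ensures that $B\le\sqrt n$ and that pointers into the trees and the table have $O(\log n)$ bits. We store the table as a binary trie, so a lookup takes $O(B\log B)$ time. One pass of Step~2 then takes time
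\[
O\Big(n\log n+\frac{n^2}{B^2}\Big(\frac{B^2}k+B\log B\Big)\Big)=o(n^2).
\]
There are $\binom n{p-3}$ passes.
\end{proof}

\section{Concluding discussions}\label{sec:end}

We have shown that the exact Tukey depth can be computed in time asymptotically smaller than the number of critical directions. This improves the bounds $O(n^{p-1}\log n)$ and $O(n^{p-1})$ for every $p\ge3$. It is consistent with the lower bounds for sidedness tests, because the certificates also compare the magnitudes of determinants.

The result concerns complexity, and Algorithm~\ref{alg} is not meant for practical use. The saving tends to infinity, but the ultraproduct and the ascending chain condition give no explicit rate. We do not lower the exponent $p-1$, which the conditional bounds quoted in the introduction suggest is optimal.

Two questions remain. One is whether an explicit factor, such as a power of $\log n$, can be saved for arbitrary real data; quantitative versions of Lemmas~\ref{frame} and~\ref{null} would be a first step. The other is to extend Theorem~\ref{main} to data with ties and other degeneracies, which the algorithms of \citet{DM} accept.

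\end{document}
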